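# Limits of convergence in economic model predictive control with average constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how far the convergence theorem for economic model predictive control with average constraints can be strengthened. We assume quadratic strict dissipativity and a regular interior steady-state. Without average constraints, this yields exponential convergence. We first show that with one average constraint, every square summable sequence is a closed-loop state component of some such problem. We then consider fully actuated problems, where the inputs can locally assign the next state and all $p$ constrained outputs. For these, the worst-case time spent outside an $r$-neighborhood of the steady-state has the exponent $\min\{p,2\}$ in $1/r$ if the output constraint is not relaxed. Finally, we characterize the bounded componentwise relaxations which guarantee convergence. In general, they are the summable ones. Under full actuation, they are the vanishing ones for $p\le2$ and the square summable ones for $p\ge3$. The positive results use a terminal equality constraint. The lower bounds use linear systems with nonconvex constraint sets tailored to the given sequence. Each such system works for all horizons $N\ge2$, with an initial output budget growing linearly in $N$.

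*Keywords:* Economic model predictive control, Average constraints, Convergence rates, Lower bounds

## 1. Introduction

In economic model predictive control (MPC), the stage cost measures operating performance, and convergence to the best steady-state is usually deduced from strict dissipativity [2]. Constraints on long-run averages can be included by giving the controller a budget. Each applied input consumes part of this budget, and a relaxation may replenish it over time.

Müller, Angeli, Allgöwer, Amrit and Rawlings [1] proved that the resulting closed loop converges under strict dissipativity if the total relaxation is finite, improving a weaker statement in [2]. For a quadratic dissipation rate, their proof shows that the state is square summable. Further work has treated transient performance [3] and averages over finite windows [4, 5]. To our knowledge, it has not been determined whether square summability is the true speed of convergence, nor exactly which relaxations preserve convergence. For the latter question, [1, Remark 9] observes that the Lyapunov argument fails if the total relaxation is infinite. (Statement numbers refer to the preprint version of [1].)

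We study both questions for regular, quadratically dissipative problems with $p$ active average constraints. Our first contribution (Section 3) turns sequences satisfying two elementary inequalities into a linear system whose closed loop follows them. The constraint set is nonconvex, and the initial budget depends on the horizon. The minimizer is unique at every time, so no effect below is due to tie-breaking.

Our second contribution (Section 4) concerns speed. Square summability cannot be improved, even for $p=1$ and without relaxation. Under a full actuation condition, the case $p=1$ does allow a better bound: only $O(1/r)$ steps are spent outside an $r$-neighborhood of the steady-state, instead of $o(1/r^2)$. This exponent is sharp, and the exponent $2$ returns at $p=2$.

Our third contribution (Section 5) concerns relaxations. Let the accumulated relaxation grow like $t^\alpha$ with $0<\alpha<1$, as in the schedule suggested in [1, Section 3.2]. In general, every such $\alpha$ can destroy convergence. Under full actuation and a terminal equality constraint, all $\alpha<1$ are allowed for $p\le2$, whereas the exact condition for $p\ge3$ is $\alpha<1/2$.

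Several ideas come from elsewhere. That a receding horizon controller can postpone an action forever was observed in [6]. Building a hard instance around prescribed iterates is familiar from [7], and pairwise interpolation conditions from [8]. The role of the dimension goes back to Whitney's example [9], which we implement with Assouad's curves [10]. Lemma 3 adapts Sard-type arguments (compare [11, 12]), and its use in Theorem 4 follows a pattern known for perturbed descent methods [13, 14].

## 2. Preliminaries and problem setup

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. Vector inequalities are componentwise. The letter $C$ denotes positive constants which may change between occurrences. They may depend on the problem, the horizon and the given sequences, but not on the time $t$ or the radius $r$.

### 2.2. Problem formulation

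A *problem* consists of a system $x(t+1)=f(x(t),u(t))$ with $x\in\mathbb R^n$, a compact set $\mathbb Z$ of admissible pairs $(x,u)$, a stage cost $\ell$, and an output $h$ with values in $\mathbb R^p$, $p\ge1$. The maps $f,\ell,h$ are continuous on $\mathbb Z$. The asymptotic averages of $h$ are to be nonpositive. The optimal steady-state is $(0,0)$, with $\ell(0,0)=0$.

Fix a horizon $N\ge2$. Given a state $x$ and a budget $b\in\mathbb R^p$, the controller solves

$$V(x,b):=\min\sum_{k=0}^{N-1}\ell(x_k,u_k)\tag{1}$$

subject to

$$x_0=x,\quad x_{k+1}=f(x_k,u_k),\quad (x_k,u_k)\in\mathbb Z,\quad x_N=0,\quad\sum_{k=0}^{N-1}h(x_k,u_k)\le b.\tag{2}$$

We call a solution of (2) a *plan*, its pairs $(x_k,u_k)$ *steps*, and $b-\sum_kh(x_k,u_k)\ge0$ its *leftover*. At time $t$, the first input of an optimal plan for $(x(t),b(t))$ is applied, and

$$b(t+1)=b(t)+\delta(t)-h(x(t),u(t)).\tag{3}$$

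Throughout, the *relaxation* $\delta$ is a bounded sequence in $\mathbb R^p_{\ge0}$, and (2) is feasible at $t=0$.

This is the scheme of [1] with a terminal equality constraint and the sets $\mathbb Y=\mathbb R^p_{\le0}$, $\mathbb Y_{00}=[0,b(0)]$ and $\overline{\mathbb Y}(t)=[0,\delta(t)]$. The requirement $\alpha=0$ of [1, Theorem 2] reads $\sum_t|\delta(t)|<\infty$. Terminal regions are discussed in Remark 1.

**Assumption 1.** *(i) The origin is an interior point of $\mathbb Z$, the maps $f,h,\ell$ are $C^2$ near it, and $h(0,0)=0$.*

*(ii) At the origin, the pair of Jacobians $(f_x,f_u)$ is controllable and $\begin{bmatrix}f_x-I&f_u\\h_x&h_u\end{bmatrix}$ has full row rank.*

*(iii) There are $c>0$, $\mu\in(0,\infty)^p$ and a bounded function $\lambda$, which is $C^2$ near $0$ with $\lambda(0)=0$, such that on $\mathbb Z$*

$$L(x,u):=\ell(x,u)+\mu^Th(x,u)+\lambda(x)-\lambda(f(x,u))\ge c|(x,u)|^2.$$

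**Assumption 2** (Full actuation). *At the origin, $\begin{bmatrix}f_u\\h_u\end{bmatrix}$ has full row rank.*

Let $\mathcal P_p$ be the class of problems with $p$ outputs satisfying Assumption 1, and let $\mathcal P_p^+$ be the subclass also satisfying Assumption 2. All these problems meet the dissipativity hypothesis of [1]. A problem is *semialgebraic* if $\mathbb Z$ and the graphs of $f,h,\ell$ over $\mathbb Z$ are semialgebraic.

Define $W(x,b):=V(x,b)+\lambda(x)+\mu^Tb$. By telescoping, $W(x,b)$ is the minimum over all plans of

$$\sum_kL(x_k,u_k)+\mu^T\Big(b-\sum_kh(x_k,u_k)\Big)\ge0.\tag{4}$$

Along the closed loop, write $W(t):=W(x(t),b(t))$ and

$$e(t):=|(x(t),u(t))|,\qquad\tau(r):=\operatorname{card}\{t\ge0:e(t)\ge r\}.$$

Deleting the first step of an optimal plan and appending $(0,0)$ gives a plan at time $t+1$, with leftover increased by $\delta(t)$. Hence the scheme is recursively feasible and

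$$W(t+1)\le W(t)-ce(t)^2+\mu^T\delta(t).\tag{5}$$

For summable $\delta$, we recover the result of [1] in the form

$$\sum_te(t)^2<\infty,\qquad\text{and hence}\qquad\tau(r)=o(r^{-2})\quad(r\to0).\tag{6}$$

For comparison, suppose there are no average constraints and $N\ge n$. Controllability then gives $W\le C|x|^2$ near the origin, so (5) yields exponential convergence and $\tau(r)=O(\log(1/r))$.

Finally, we need the following curves. For $d>1$, this is the embedding of the snowflaked interval in [10, Proposition 4.4], after rescaling. For $d=1$, a segment suffices.

**Lemma 1.** *If $d=1$ or $1<d<p$, there are $K\ge1$ and $\gamma:[0,1]\to\mathbb R^p$ such that for all $s,s'\in[0,1]$,*

$$|s-s'|^{1/d}\le|\gamma(s)-\gamma(s')|\le K|s-s'|^{1/d}.$$

## 3. Closed loops with prescribed behavior

In this section, we build a controller which always plans one preparatory step followed by a production run. At the next sampling instant, it prefers to prepare a slightly different run, so production never starts. Below, $z(t)$ and $g(t)$ are, up to constants, the budget and the cost of the run planned at time $t$.

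**Proposition 1** (Realization). *Let $\sigma\in\{1,2\}$, let $\delta$ be a relaxation, and let $z(t)\in\mathbb R^p$, $a(t)\in\mathbb R$ and $g(t)\in[0,1]$ be bounded sequences. Put*

$$w(t):=\delta(t)+z(t)-z(t+1),\qquad\chi(0):=(0,0,1),\qquad\chi(t+1):=(w(t),a(t),2^{-t-1}).$$

*Suppose that for some $\eta\in(0,1]$ and all $t,k\ge0$,*

$$|g(t)-g(k)|\le|z(t)-z(k)|^\sigma,\tag{7}$$

$$g(t+1)-g(t)+\eta|\chi(t+1)|^2<|\delta(t)|^\sigma.\tag{8}$$

*Then there are $\beta>0$ and a problem in $\mathcal P_p$ with linear dynamics such that the following holds for every $N\ge2$. Starting from $x(0)=\chi(0)$ and $b(0)=(N-1)\beta\mathbf 1+z(0)\ge0$, the optimal plan is unique at all times and $x(t)=\chi(t)$. If $\sigma=2$, the problem belongs to $\mathcal P_p^+$, $h$ is linear, and $\ell$ is a convex quadratic function.*

**Proof:** We first define the problem. Let $R\ge1$ bound $|\chi(t)|$, $|z(t)|$ and $|\delta(t)|$, and set

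$$\beta:=12R,\qquad\Lambda:=200pR^2,\qquad\mu:=2\Lambda\mathbf 1.$$

The state is $x=(x^{(1)},x^{(2)},x^{(3)})\in\mathbb R^p\times\mathbb R\times\mathbb R$. The input is $u=(\omega,v,\nu)\in\mathbb R^{p+2}\times\mathbb R^p\times\mathbb R$, with $\omega$ partitioned like $x$. Let

$$f(x,u):=\omega,\qquad Q(x,u):=\eta|x|^2+(\omega^{(3)}-x^{(3)}/2)^2+|v|^2+\nu^2.$$

With $\bar x:=(0,2R,0)$, the set $\mathbb Z$ consists of three kinds of steps.

- *Local steps* are those with $|x|,|\omega|,|v|,|\nu|\le R$.
- *Start steps* of index $k\ge0$ have $x=\chi(k+1)$, $\omega\in\{0,\bar x\}$ and $v=\beta\mathbf 1+z(k)-w(k)$, with $\nu\ge0$ determined by $Q=2\Lambda+g(k)$. Their limit points also count as start steps.
- *Run steps* have $x=\bar x$, $\omega\in\{0,\bar x\}$ and $v=\beta\mathbf 1$, with $\nu\ge0$ determined by $Q=\Lambda$.

These values of $\nu$ exist because the other terms of $Q$ sum to at most $198pR^2$. The set $\mathbb Z$ is compact, and the local steps are at positive distance from the others.

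Let $h:=\omega^{(1)}+v$, with one exception: if $\sigma=1$, then $h:=\omega^{(1)}$ on local steps. Let $\ell:=Q-\mu^Th$. The storage function $\lambda(x)=-\eta|x|^2/2$, which is bounded on the admissible states, gives

$$L=Q-\tfrac\eta2|x|^2+\tfrac\eta2|\omega|^2\ge\tfrac\eta2|(x,u)|^2.$$

The rank conditions follow by inspection. Thus Assumption 1 holds, and so does Assumption 2 if $\sigma=2$.

We now argue by induction. Suppose that $x(t)=\chi(t)$ and $b(t)=(N-1)\beta\mathbf 1+z(t)$. Up to a constant, the cost of a plan is

$$J:=\sum_kQ(x_k,u_k)+\mu^T(\text{leftover}).$$

Consider the local step with input $(\chi(t+1),0,0)$, followed by a start step of index $t$ and $N-2$ run steps, ending at the origin. This plan has zero leftover, and its cost is

$$J^*=\eta|\chi(t)|^2+N\Lambda+g(t)<(N+1)\Lambda.$$

Its first input yields $x(t+1)=\chi(t+1)$ and, by (3), $b(t+1)=(N-1)\beta\mathbf 1+z(t+1)$. It therefore suffices to show that no other plan has $J\le J^*$.

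Take a plan with $J\le J^*$, having $i$ local steps and $j$ start steps. Since $J\ge(N-i+j)\Lambda$, we have $j\le i$. The first step is not a run step, so $i\ge1$. If $i\ge2$, each component of the leftover is at least

$$(i-1)\beta-R-2R(i+j)\ge(8i-13)R\ge i.$$

Then $J\ge(N-i)\Lambda+2\Lambda i>J^*$, a contradiction. Hence $i=1$.

A local step can neither begin nor end at $\bar x$. As $N\ge2$, it follows that $j=1$ and that the start step and the run steps form one consecutive block. The local step is therefore first or last.

Its output is $\omega^{(1)}+y$, where $y=v$ if $\sigma=2$ and $y=0$ if $\sigma=1$. For every $\Delta\ge y$ with $|\Delta|\le2R$, we have

$$|v|^2+\mu^T(\Delta-y)\ge|\Delta|^\sigma.\tag{9}$$

For $\sigma=1$, this follows from $\mu\ge\mathbf 1$. For $\sigma=2$, it follows from $|\Delta|^2-|v|^2\le3R|\Delta-v|$ and $2\Lambda\ge3R$.

Suppose that the local step is last. Then the start step begins at $\chi(t)$. The coordinate $x^{(3)}$, which vanishes on limit points, shows that $t\ge1$ and that the index is $t-1$. The local step leads from $0$ to $0$, and the leftover is $\delta(t-1)-y$. By (9) and (8),

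$$J\ge N\Lambda+g(t-1)+|\delta(t-1)|^\sigma>J^*,$$

a contradiction.

So the local step is first. The data $(\hat\chi,\hat z,\hat g)$ of the start step equal $(\chi(k+1),z(k),g(k))$ for some $k$, or are a subsequential limit of such triples. The leftover is $z(t)-\hat z-y$. By (9) and (7), which passes to limits,

$$
\begin{aligned}
J&\ge\eta|\chi(t)|^2+(\hat\chi^{(3)}-2^{-t-1})^2+N\Lambda+\hat g+|z(t)-\hat z|^\sigma\\
&\ge J^*+(\hat\chi^{(3)}-2^{-t-1})^2.
\end{aligned}
$$

Thus the start step has index $t$. In that case $J\ge J^*+|v|^2+\nu^2$, where $v$ and $\nu$ belong to the local step. Both must vanish, which leaves only the plan specified above. □

**Remark 1.** *Proposition 1 also holds with the terminal region $\{|x|\le R\}$ and the terminal cost $3R|x|$. With the terminal controller $u=0$, these satisfy [1, Assumptions 1 and 2]. The only new case in the proof is a final local step with $\omega\ne0$. Its output satisfies $|h|^\sigma\le|v|^2+3R|\omega|$, and $|h|^\sigma+\mu^T(\delta(t-1)-h)\ge|\delta(t-1)|^\sigma$ as in (9). Hence the same contradiction results, and Theorems 1 and 3 below extend to this setting.* □

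## 4. Speed of convergence

### 4.1. Lower bounds

We first apply Proposition 1 with a decreasing sequence $g$.

**Theorem 1** (Slow convergence). *Let $\delta$ be any relaxation, for instance $\delta\equiv0$. Consider one of the following cases:*

1. *the class $\mathcal P_p$ with $p\ge1$, and $d=2$;*
2. *the class $\mathcal P_1^+$, and $d=1$;*
3. *the class $\mathcal P_2^+$, and $1\le d<2$;*
4. *the class $\mathcal P_p^+$ with $p\ge3$, and $d=2$.*

*For each real sequence with $\sum_t|a(t)|^d<\infty$, the class contains a problem with the following property. For every $N\ge2$, there is an initial condition $(x(0),b(0))$ from which all minimizers are unique and one component of $x(t+1)$ equals $a(t)$ for all $t\ge0$.*

**Proof:** Let $\varepsilon(t):=\kappa(|a(t)|+2^{-t})$, with $\kappa>0$ so small that $\sum_t\varepsilon(t)^d\le1$. Put $g(t):=\sum_{i\ge t}\varepsilon(i)^2\in[0,1]$.

In case 1, take $\sigma=1$ and $z(t):=(g(t),0,\dots,0)$, so that (7) is trivial. In the other cases, take $\sigma=2$ and $z(t):=\gamma\big(\sum_{i\ge t}\varepsilon(i)^d\big)$, with $\gamma$ from Lemma 1. As $d\le2$, we obtain for $t<k$

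$$g(t)-g(k)=\sum_{i=t}^{k-1}\varepsilon(i)^2\le\Big(\sum_{i=t}^{k-1}\varepsilon(i)^d\Big)^{2/d}\le|z(t)-z(k)|^2,$$

which is (7).

In all cases, $|z(t+1)-z(t)|\le C\varepsilon(t)$. Since $\delta$ is bounded,

$$|\chi(t+1)|^2\le C\big(|\delta(t)|^\sigma+\varepsilon(t)^2\big).$$

As $g(t)-g(t+1)=\varepsilon(t)^2>0$, inequality (8) holds for small $\eta$. Now apply Proposition 1. □

Thus (6) is optimal in $\mathcal P_p$, and also in $\mathcal P_p^+$ for $p\ge3$.

**Remark 2.** *None of these classes has a pointwise rate of convergence. Indeed, a summable sequence can agree with any given null sequence at infinitely many times. This is why we measure speed by $\tau$.* □

### 4.2. Upper bounds under full actuation

We now show that the smaller exponent in case 2 is unavoidable. Let $S_r$ be the set of pairs $(b,W(x,b))$ for which some optimal plan at $(x,b)$ has a first step of norm at most $r$. Let $A_r\subset\mathbb R$ be the projection of $S_r$ onto its last coordinate. The next lemma provides necessary counterparts of (7) and (8).

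**Lemma 2.** *For a problem in $\mathcal P_p^+$, every closed loop satisfies*

$$W(t+1)\le W(t)-ce(t)^2+C|\delta(t)|^2.\tag{10}$$

*Moreover, there is $r_0>0$ such that $S_{r_0}$ is bounded and, for $0<r\le r_0$,*

$$|s-s'|\le C(|b-b'|^2+r^2)\qquad\text{for all }(b,s),(b',s')\in S_r.\tag{11}$$

**Proof:** The function $L$ is $C^2$ near the origin and has its minimum $0$ there. By Assumption 2 and the implicit function theorem, for all sufficiently small $x,x^+,y$ there is a step $(x,u)\in\mathbb Z$ with

$$f(x,u)=x^+,\qquad h(x,u)=y,\qquad L(x,u)\le C(|x|^2+|x^+|^2+|y|^2).\tag{12}$$

For small $\delta(t)$, shift the optimal plan and append the step (12) with $x=x^+=0$ and $y=\delta(t)$. The leftover is unchanged, so (4) gives (10). If $|\delta(t)|$ exceeds a fixed positive number, (10) follows from (5).

Next, let $H:=N\max_{\mathbb Z}|h|$, and consider an optimal plan whose first step has norm at most $r_0$. Feasibility gives $b\ge-H\mathbf 1$. Suppose that $b_i>H$ for some $i$. Using (12), change the first input so that the $i$-th output increases by $r_0$, while the successor state and the other outputs stay the same. The result is a plan, because its total $i$-th output is at most $H$. The cost (4) changes by at most $Cr_0^2-\mu_ir_0$, which is negative for small $r_0$. This contradicts optimality. Hence $b$, and with it $W(x,b)$, is bounded on $S_{r_0}$.

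For (11), let $x$ and $x'$ be the states belonging to $(b,s)$ and $(b',s')$. Take an optimal plan at $(x',b')$ whose first step $(x',u')$ has norm at most $r$. If $r_0$ and $|b-b'|$ are small, replace this step by the step (12) from $x$ to $f(x',u')$ with output $h(x',u')+b-b'$. We obtain a plan at $(x,b)$ with the same leftover, so

$$s\le s'+C(|b-b'|^2+r^2).$$

The reverse inequality follows by symmetry. If $|b-b'|$ exceeds a fixed positive number, (11) follows from boundedness of $S_{r_0}$. □

**Lemma 3.** *Consider a problem in $\mathcal P_p^+$.*

*(i) If $p=1$ or the problem is semialgebraic, then for $0<r\le r_0$ the set $A_r$ can be covered by at most $C/r$ intervals of length $r^2$.*

*(ii) If $p\le2$ or the problem is semialgebraic, then $A_*:=\bigcap_{0<r\le r_0}\overline{A_r}$ has Lebesgue measure zero.*

**Proof:** (i) Partition the budget space into half-open cubes of side $r$. By (11), the values $s$ belonging to one cube differ by at most $Cr^2$. For $p=1$, at most $C/r$ cubes occur, which proves the claim.

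In the semialgebraic case, replace $\lambda$ in the definition of $W$ by its linearization at $0$. This moves each value in $S_r$ by at most $Cr^2$, which affects neither (11) nor the claim. The family $(S_r)$ is now semialgebraic by the Tarski–Seidenberg theorem.

We use two standard facts [15]. By semialgebraic choice, there is a semialgebraic map $(r,s)\mapsto b_r(s)$ with $(b_r(s),s)\in S_r$ for all $s\in A_r$. By the monotonicity theorem with parameters, each $A_r$ splits into finitely many points and intervals on which all components of $b_r$ are monotone, and the number of pieces is bounded independently of $r$. A curve with monotone components in a fixed bounded set meets at most $C/r$ cubes. Hence at most $C/r$ cubes account for all of $A_r$, and we conclude as before.

(ii) By (i), only the case $p=2$ remains. By compactness, $A_*$ is the projection of $\bigcap_r\overline{S_r}$. By (11), this intersection is the graph of a function $\varphi$ on a compact set $E\subset\mathbb R^2$, with

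$$|\varphi(b)-\varphi(b')|\le C_0|b-b'|^2$$

for some $C_0>0$.

Let $m_i$ be the total area of the half-open dyadic squares of side $2^{-i}$ which meet $E$. This sequence is nonincreasing and hence convergent. Fix $M=2^k$, and call such a square *full* if all its $M^2$ subsquares of side $2^{-i-k}$ meet $E$. The squares which meet $E$ but are not full have total area at most $M^2(m_i-m_{i+k})$.

On any square, $\varphi$ oscillates by at most $2C_04^{-i}$. In a full square, any two points of $E$ are joined by a chain in $E$ with at most $2M$ links, each connecting equal or edge-adjacent subsquares. Each link has squared length at most $5\cdot4^{-i}/M^2$. The oscillation on a full square is therefore at most $10C_04^{-i}/M$. Summing over all squares, the measure of $A_*=\varphi(E)$ is at most

$$10C_0m_0/M+2C_0M^2(m_i-m_{i+k}).$$

Let first $i\to\infty$ and then $k\to\infty$. □

**Theorem 2** (Improved speed). *Consider a problem in $\mathcal P_p^+$ which has $p=1$ or is semialgebraic. If $|\delta(t)|=O(1/t)$, then every closed loop satisfies $\tau(r)=O(1/r)$ as $r\to0$.*

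**Proof:** Let $r\le r_0/2$, and let $T_r$ be the set of times with $r\le e(t)<2r$. Cover $A_{2r}$ as in Lemma 3(i), and extend each interval to the left by $cr^2$. The union $U$ of the extended intervals has measure at most $Cr$.

Let $\Phi(s)$ be the measure of $U\cap(-\infty,s]$. This function is nondecreasing and 1-Lipschitz, with values in $[0,Cr]$. For $t\in T_r$, the interval $[W(t)-cr^2,W(t)]$ lies in $U$. Hence (10) gives

$$\Phi(W(t+1))-\Phi(W(t))\le C|\delta(t)|^2-\begin{cases}cr^2,&t\in T_r,\\0,&t\notin T_r.\end{cases}$$

Sum over $t\ge1/r$ and use $\sum_{t\ge1/r}|\delta(t)|^2\le Cr$. Counting the earlier times separately, we obtain $\operatorname{card}T_r\le C/r$.

Now add these bounds for the radii $r,2r,4r,\dots$ not exceeding $r_0/2$. The remaining times counted by $\tau(r)$ have $e(t)>r_0/2$. There are only finitely many such times, since (10) implies $\sum_te(t)^2<\infty$. □

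**Corollary 1** (Worst-case exponents). *Fix $N\ge2$ and $\delta\equiv0$. The supremum of*

$$\limsup_{r\to0}\frac{\log(1+\tau(r))}{\log(1/r)}$$

*over all problems and closed loops equals $2$ for $\mathcal P_p$ and $\min\{p,2\}$ for $\mathcal P_p^+$.*

**Proof:** The upper bounds are (6) and Theorem 2. For the lower bounds, apply Theorem 1 to $a(t)=(t+1)^{-1/\theta}$, where $\theta>0$ is any number below the claimed value. □

The next two examples show that slow convergence also occurs for semialgebraic data.

**Example 1:** Let $N=2$, $\delta\equiv0$, $u=(\omega,v)$, $f=\omega$ and $h=v$, with $|x|,|\omega|\le1$ and $v\in[-1,1]\cup[4,6]$. For an integer $j\ge2$, let

$$\ell=x^2+\omega^2-2v+\begin{cases}(v-\omega)^2,&v\in[-1,1],\\1+(v-5)^{2j},&v\in[4,6].\end{cases}$$

This problem belongs to $\mathcal P_1^+$, with $\mu=2$ and $\lambda=0$.

Let $b=5+z$ with $0<z\le1/2$. Two large outputs are infeasible, and two small ones give a cost (4) of at least $x^2+6$. With one small output $v$ and one large output $5+\zeta$, minimizing over the intermediate state leaves the cost

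$$x^2+1+\zeta^{2j}+qv^2+2(z-v-\zeta),\qquad v+\zeta\le z.$$

Here $q=2/3$ if the small output comes first, with intermediate state $v/3$, and $q=1$ otherwise.

For $q=2/3$, this strictly convex program is solved by $v+\zeta=z$ and $v=\frac{3j}2\zeta^{2j-1}>0$, with value below $x^2+2$. So the small output comes first, and the closed loop obeys

$$z(t)=z(t+1)+\tfrac{3j}2z(t+1)^{2j-1},\qquad x(t+1)=\tfrac j2z(t+1)^{2j-1}.$$

The increments of $z(t)^{2-2j}$ tend to a positive constant. Hence $x(t)$ has the exact order $t^{-(2j-1)/(2j-2)}$, for instance $t^{-3/2}$ when $j=2$. Letting $j$ grow shows that the exponent in Theorem 2 cannot be lowered for semialgebraic problems.

**Example 2:** Use Proposition 1 with $p=\sigma=1$, $\delta\equiv0$, an integer $j\ge1$, and

$$z(0)=\tfrac12,\qquad z(t+1)=z(t)-z(t)^{2j},\qquad g=z,\qquad a=z^j.$$

Inequality (7) is trivial. Since $z(t)$ has order $t^{-1/(2j-1)}$, inequality (8) holds for small $\eta$.

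Take $R=1$, and enlarge the family of start steps to all states $(\zeta^{2j},\zeta^j,\xi)$ with $\zeta,\xi\in[0,\frac12]$, using $v=\beta+\zeta-\zeta^{2j}$ and $Q=2\Lambda+\zeta$. The problem is now semialgebraic, and its closed loop is unchanged. Indeed, the counting argument is the same, and a final local step is excluded as before because the state determines $\zeta$. If the local step is first, feasibility requires $\zeta\le z(t)$, and

$$J-J^*=(2\Lambda-1)(z(t)-\zeta)+(\xi-2^{-t-1})^2+v^2+\nu^2.$$

Thus $\tau(r)$ is at least of order $r^{-2+1/j}$. Without full actuation, the worst-case exponent is therefore $2$ even for semialgebraic problems with one average constraint.

## 5. Relaxations which preserve convergence

We now turn from the conclusion of [1, Theorem 2] to its hypothesis on the relaxation.

**Definition 1.** *A relaxation $\delta$ is* safe *for a class of problems and a horizon $N$ if $x(t)\to0$ for every problem in the class, every feasible initial condition and every choice of minimizers.*

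In the following construction, the relaxation slowly drives the cost $g$ of the postponed run upwards. The accumulated amount is then spent on one large step, and the process repeats.

**Theorem 3** (Loss of convergence). *Let $\delta$ be a relaxation, and consider one of the following cases:*

1. *the class $\mathcal P_p$ with $p\ge1$, and $\sum_t|\delta(t)|=\infty$;*
2. *the class $\mathcal P_p^+$ with $p\ge3$, and $\sum_t|\delta(t)|^2=\infty$.*

*Then the class contains a problem with the following property. For every $N\ge2$, there is an initial condition $(x(0),b(0))$ from which all minimizers are unique and $|x(t)|\ge1$ infinitely often.*

**Proof:** Let $\sigma=1$ in case 1 and $\sigma=2$ in case 2. Choose $\kappa\in(0,\frac12]$ with $\kappa\sup_t|\delta(t)|^\sigma\le\frac13$. Set $g(0):=\frac13$ and

$$\big(g(t+1),a(t)\big):=\begin{cases}\big(g(t)+\kappa|\delta(t)|^\sigma-2^{-t-3},\ 0\big),&g(t)<\frac23,\\[2pt]\big(\frac13,\ 1\big),&g(t)\ge\frac23.\end{cases}$$

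Since $\sum_t2^{-t-3}=\frac14$, we have $g(t)\in[0,1]$. Since $\sum_t|\delta(t)|^\sigma=\infty$, the second branch is taken infinitely often.

Let $z(t):=\gamma(g(t))$, with $\gamma$ from Lemma 1 for $d=\sigma$. This is where $p\ge3$ is needed in case 2. Then (7) holds, and

$$|z(t+1)-z(t)|^2\le K^2|g(t+1)-g(t)|.$$

Put $D(t):=|\delta(t)|^\sigma+g(t)-g(t+1)$. In the first branch,

$$D(t)\ge\tfrac12|\delta(t)|^\sigma+2^{-t-3},\qquad|\chi(t+1)|^2\le C\big(|\delta(t)|^\sigma+2^{-t}\big).$$

In the second branch, $D(t)\ge\frac13$ and $|\chi(t+1)|^2\le C$. For small $\eta$, we therefore have $\eta|\chi(t+1)|^2<D(t)$ for all $t$, which is (8). Proposition 1 now yields a closed loop with $|x(t+1)|\ge a(t)$. □

**Theorem 4** (Safe relaxations). *Fix $N\ge2$. A bounded sequence $\delta\ge0$ is safe*

1. *for $\mathcal P_p$, $p\ge1$, if and only if $\sum_t|\delta(t)|<\infty$;*
2. *for $\mathcal P_p^+$, $p\ge3$, if and only if $\sum_t|\delta(t)|^2<\infty$;*
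3. *for $\mathcal P_p^+$, $p\in\{1,2\}$, if and only if $\delta(t)\to0$.*

*Moreover, for every $p$, each relaxation with $\delta(t)\to0$ is safe for the semialgebraic problems in $\mathcal P_p^+$.*

**Proof:** In items 1 and 2, necessity is Theorem 3, and sufficiency follows by summing (5) and (10), respectively.

For necessity in item 3, use the problem from the proof of Theorem 1 with $a\equiv0$ and $d=1$. The first $p$ components of $x(t+1)$ equal $w(t)=\delta(t)+o(1)$, so convergence forces $\delta(t)\to0$.

It remains to prove convergence when $\delta(t)\to0$ and Lemma 3(ii) applies. If $W(t)>\sup A_{r_0}$, then $e(t)>r_0$, and (10) gives $W(t+1)\le W(t)$ once $t$ is large. As the upward increments of $W(t)$ are bounded, the sequence $W(t)$ is bounded.

Suppose that $\liminf W(t)<s<\limsup W(t)$. Then $W(t)\le s<W(t+1)$ for infinitely many $t$. At these times, (10) implies

$$ce(t)^2\le C|\delta(t)|^2,\qquad0\le s-W(t)\le C|\delta(t)|^2.$$

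Hence $s\in\overline{A_r}$ for every $r>0$. So $A_*$ contains a nondegenerate interval, contradicting Lemma 3(ii). Therefore $W(t)$ converges, and (10) yields $e(t)\to0$. □

**Remark 3.** *Let $\delta(t)=((t+1)^\alpha-t^\alpha)\bar y$ with $0<\alpha<1$ and $0\ne\bar y\ge0$. Such a schedule enforces the average constraints [1, Theorem 1]. By Theorem 4, it is never safe for $\mathcal P_p$ and always safe for $\mathcal P_1^+$ and $\mathcal P_2^+$. For $\mathcal P_p^+$ with $p\ge3$, it is safe exactly when $\alpha<1/2$.* □

**Remark 4.** *Assumption 2 requires at least $n+p$ inputs, but it can be obtained by reoptimizing less often. By Assumption 1(ii) and the Hautus test, the linearized system augmented by an integrator of $h$ is controllable. Grouping $n+p$ consecutive steps into one therefore turns a problem in $\mathcal P_p$ into one in $\mathcal P_p^+$, and preserves semialgebraicity. Under Assumption 1 alone, the positive results for $\mathcal P_p^+$ thus hold for the scheme with horizon $N(n+p)$ which applies $n+p$ inputs per optimization.* □

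## 6. Conclusions

For regular, quadratically dissipative problems, the convergence theorem of [1] is sharp in two respects. The square summability given by its proof cannot be improved, and no bounded nonsummable relaxation guarantees convergence. With full actuation and a terminal equality constraint, improvements are possible, and their extent depends on the number of average constraints. The better speed is lost at two constraints, and the tolerance of all vanishing relaxations is lost at three. Both are retained for semialgebraic problems.

Our lower bounds rely on nonconvex constraint sets and on initial budgets of order $N$. They do not address convex problems, or long horizons with a fixed initial budget. For $\mathcal P_2^+$, we determined the exponent but not whether every square summable sequence can occur.
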